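# Testing Truncation Dependence with Unknown Margins: The Power Envelope for Short Observation Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetimes are double-truncated when only the deaths of one observation period are recorded. Toparkus and Weißbach test in this design whether lifetime and birth date are independent, assuming an exponential lifetime and uniform births. We determine what can be achieved without these two assumptions. The test must keep its level $\eta$ for all independent margins, we condition on the number $m$ of observations, and the length $s$ of the observation period, relative to the birth period, tends to zero. For two classes of alternatives we show that the largest attainable power is $\Phi(\sqrt{m\Delta}-z_\eta)+o(1)$, and that an exact permutation test attains it. For smooth alternatives, such as the Farlie-Gumbel-Morgenstern (FGM) model, $\Delta$ is $s^4/720$ times the mean square of the local dependence function. For the Gumbel-Barnett model, let $\rho$ be the product of copula parameter, hazard rate and length of the birth period. At fixed parameters, $\Delta$ has order $s^{3+\rho}\log(1/s)$ if $0<\rho<1$ and order $s^4$ if $\rho>1$. Stronger dependence can therefore be harder to detect. For $m\sim s^{-\nu}$ with $3<\nu<4$, exactly the fixed alternatives with $0<\rho\le\nu-3$ are detectable, and the standardized conditional Kendall's tau detects none of them. A finite-sample bound covers the application to 55,279 German enterprises: no 5% test that is valid for all margins has power above 9.2% against the FGM model fitted to them.

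## 1 Introduction

Under interval sampling, a unit enters the data only if it dies during an observation period. Its lifetime $X$ is then double-truncated by its age $T$ at the start of that period, and a trend in life expectancy appears as dependence between $X$ and $T$. Tests of quasi-independence that need no model for the margins are due to Tsai (1990), Efron and Petrosian (1999), Martin and Betensky (2005) and Tenzer et al. (2019). Emura and Wang (2010) derive score tests for one-sided truncation. Moreira et al. (2021) fit a copula with nonparametric margins under interval sampling and assess it by simulation. To our knowledge, the best attainable power of margin-free tests in this design has not been determined, nor has its dependence on the length of the observation period.

Toparkus and Weißbach (2023), TW in the following, take $X$ to be exponential and $T$ uniform. They derive a test against the Gumbel-Barnett copula, and with the FGM copula they report a significant decline in the life expectancy of German enterprises. Both margins have been questioned. Weißbach and Dörre (2022) find a non-constant rate of foundations, and Toparkus and Weißbach (2025) reject the parametric model for the same data. It is thus natural to ask how much power survives when the margins are left free.

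We answer this for a short observation period, which is the situation in which TW justify their Poisson approximation. The data then lie in a thin band along the diagonal $x=t$. Free margins can reproduce the height of the density on the band and its slope across it, so only the curvature is evidence of dependence. With $L=\log(1/s)$, the consequences for a fixed alternative are as follows.

| Margins under the hypothesis | Alternative | A consistent test exists |
|---|---|---|
| exponential and uniform | Gumbel-Barnett | if $m\to\infty$ |
| arbitrary | smooth, e.g. FGM | iff $ms^4\to\infty$ |
| arbitrary | Gumbel-Barnett, $0<\rho<1$ | iff $ms^{3+\rho}L\to\infty$ |
| arbitrary | Gumbel-Barnett, $\rho=1$ | iff $ms^4L^2\to\infty$ |
| arbitrary | Gumbel-Barnett, $\rho>1$ | iff $ms^4\to\infty$ |

The exponent $3+\rho$ has a simple cause. The local dependence of the Gumbel-Barnett copula has a pole at the oldest cohort, and for $\rho<1$ almost all information comes from there. But the same dependence kills that cohort before the study starts.

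Section 2 states the model and the permutation tests. Section 3 measures the distance from independence. Section 4 derives the power envelope and its consequences. Section 5 gives the finite-sample bound and the business demography example. Longer proofs are in the appendices.

## 2 Population model, sampling, and tests

### 2.1 Population and data

Until Section 5, the length $G$ of the birth period is the unit of time. Thus $T\in(0,1)$, and our $s$ and $\theta$ are $s/G$ and $\theta G$ in TW. We write
$$r=1-t,\qquad y=(x-t)/s .$$
For a population density $f$, let $\gamma=\partial_x\partial_t\log f$ be the local dependence function of Holland and Wang (1987). A function of the form $a(x)+b(t)$ is called *additive*.

**(A1) Observation.** Let $D=\{(x,t):0<t<1,\ t\le x\le t+s\}$. The observations $Z_j=(X_j,T_j)$, $j=1,\dots,m$, are i.i.d. with density $p=f\mathbf 1_D/\alpha$, where $\alpha=\int_Df$. Their joint law is $P$.

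This is the design of TW, conditional on the number of observations. The latent sample size is unknown, and TW (Section 3.1) show that profiling it out leads to the score of $p$.

**(A2) Hypothesis.** Under $H_0$, the variables $X$ and $T$ are independent with arbitrary densities. An observation then has a density $q=g(x)h(t)\mathbf 1_D$ with integrable $g,h\ge0$. The joint law is denoted by $Q$.

**(A3) Alternative.** The density $f$ has a parameter $\boldsymbol\theta=(\theta,\vartheta)$ with $\vartheta\neq0$, and one of the following holds.

* **(GB)** The Gumbel-Barnett model of TW. Here $\theta\in[\varepsilon,1/\varepsilon]$, $0<\vartheta\le1-\varepsilon$, $\rho=\vartheta\theta$, and
$$f=\theta e^{-\theta x}r^{\rho x}J,\qquad J=(1+\rho x)\{1+\vartheta\log(1/r)\}-\vartheta,\qquad \gamma=-\frac{\rho}{r}\Big(1+\frac{\vartheta^2}{J^2}\Big).\tag{1}$$
* **(S)** A smooth family. For a compact parameter set $\Theta$, both $\log f$ and $\gamma/\vartheta$ extend to smooth functions of $(x,t,\boldsymbol\theta)\in[0,2]\times[0,1]\times\Theta$. For no $\boldsymbol\theta\in\Theta$ does $\gamma/\vartheta$ vanish identically on the diagonal $x=t\in[0,1]$.

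The FGM model of TW satisfies (S), see Section 5.2.

**(A4) Short observation period.** Limits are taken as $s\to0$. Both $m$ and $\boldsymbol\theta$ may depend on $s$. Under (GB) we assume $\rho\to\rho_0\ge0$, which can always be arranged along a subsequence.

Fix a level $\eta\in(0,1/2)$ and put $z_\eta=\Phi^{-1}(1-\eta)$. The *power envelope* is
$$\beta^*=\sup\{\mathbb E_P\varphi:\ \mathbb E_Q\varphi\le\eta\text{ for all }Q\text{ in }H_0\},$$
where $\varphi$ ranges over all tests. Constants $C$, and those implied by $\asymp$ and $O(\cdot)$, do not depend on $s$, $m$ or $\boldsymbol\theta$, unless $\boldsymbol\theta$ is said to be fixed.

### 2.2 Permutation tests

Let $\mathcal M$ be the $\sigma$-field generated by the sorted $X_j$ and the sorted $T_j$. An *arrangement* distributes these values over the $m$ units so that all pairs lie in $D$. The *permutation test* for a statistic rejects for values that are large among all arrangements. It randomizes at the critical value so that the average rejection probability over the arrangements is $\eta$. This calibration is that of Efron and Petrosian (1999); see also Diaconis et al. (2001). The following facts are standard.

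**Lemma 1.** *Every permutation test has size $\eta$ under every law in $H_0$. The one with statistic $\sum_j\log p(Z_j)$ is most powerful against $p$ among all tests with conditional size $\eta$ given $\mathcal M$. It does not change if an additive function is added to $\log p$.*

**Proof.** Given $\mathcal M$, an arrangement has probability proportional to $\prod_jp(Z_j)$, and sums of additive functions are $\mathcal M$-measurable. Under $H_0$ all arrangements are therefore equally likely. Now apply the Neyman-Pearson lemma given $\mathcal M$. ∎

We write $\varphi_f$ for the permutation test with statistic $\sum_j\log f(Z_j)$.

## 3 Distance from independence

### 3.1 Information per observation

Define
$$\mu=\int_0^1f(t,t)\,dt,\qquad V=\frac1\mu\int_0^{1-s}\gamma(t,t)^2f(t,t)\,dt,\qquad \Delta=\kappa\, s^4V.\tag{2}$$
Under (S), and under (GB) with $\rho_0\ge1$, we set $\kappa=1/720$. We call this the *interior case*. Under (GB) with $\rho_0<1$, the *edge case*, we set
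$$\kappa=\kappa(\rho_0)=(1-\rho_0)\inf_{A,B}\int_\Sigma\{\xi\log u-A(\xi)-B(u)\}^2u^{\rho_0}\,d\xi\,du .\tag{3}$$
Here $\Sigma=\{(\xi,u):u>0,\ 0<\xi+u<1\}$, and $A,B$ are measurable. Appendix B.2 shows that $0<\kappa(\rho_0)<\infty$.

Three functions describe the sizes of the density, of the local dependence, and of the non-additive part of $\log f$.

| | $w(r)$ | $\bar\gamma(r)$ | $\omega(r)$ |
|---|---|---|---|
| (GB) | $r^\rho\{1+\vartheta\log(1/r)\}$ | $\vartheta/r$ | $\vartheta s\log(1+s/r)$ |
| (S) | $1$ | $\lvert\vartheta\rvert$ | $\lvert\vartheta\rvert s^2$ |

Appendix A shows that $p\le Cw(r)/s$, that $p\asymp w(r)/s$ on $D\cap\{r\ge s^2\}$, and that
$$V\asymp\int_s^1\bar\gamma^2w\,dr,\qquad\int_0^1\omega^2w\,dr=O(\Delta),\qquad\int_0^1\omega^3e^{C\omega}w\,dr=O(s\Delta)\tag{4}$$
for every fixed $C$. In particular $\Delta\to0$.

### 3.2 A nearly independent model and a contrast

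The next lemma determines $\Delta$ from both sides. The remainder $R$ will give an independent model close to $p$. The function $\Psi$ will give a statistic that separates $p$ from all independent models. The proof is in Appendix B.

**Lemma 2.** *Assume (A1)-(A4) and let $\epsilon\in(0,1)$. There are $C,\delta>0$ and, for all small $s$, functions $R$ and $\Psi$ with the following properties.*

1. *$R=\log f-a(x)-b(t)$ on $D$, with $e^a$ integrable on $(0,1+s)$ and $e^b$ integrable on $(0,1)$. Moreover $|R|\le C\omega(r)$ and $\mathbb E_pR^2\le(1+\epsilon)\Delta$.*
2. *$\Psi$ is smooth, vanishes unless $\delta\le y\le1-\delta$ and $\delta s\le t\le1-\delta s$, and satisfies*
$$|\Psi|+s|\partial_x\Psi|+s|\partial_t\Psi|+s^2|\partial_x\partial_t\Psi|\le Cs\,\omega(r)w(r).$$
3. *$\int_D\gamma\Psi\ge(1-\epsilon)\Delta$ and $\int_D(\partial_x\partial_t\Psi)^2/p\le(1+\epsilon)\Delta$.*

**Lemma 3.** *Let $R$ be any measurable function with $|R|\le C\omega(r)$, and put $q=pe^{-R}/\mathbb E_pe^{-R}$. If $m\Delta=O(1)$ and $m\operatorname{Var}_pR\to\sigma^2$, then $\Lambda=\sum_j\log(p/q)(Z_j)$ converges under $P$ in distribution to $\mathcal N(\sigma^2/2,\sigma^2)$.*

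**Proof.** By (4), $\mathbb E_pR^2=O(\Delta)$ and $\mathbb E_p|R|^3e^{|R|}=O(s\Delta)$. Taylor's formula gives
$$\log\mathbb E_pe^{-R}=-\mathbb E_pR+\tfrac12\operatorname{Var}_pR+o(\Delta).$$
Hence $\Lambda=\sum_j\{R(Z_j)-\mathbb E_pR\}+\sigma^2/2+o(1)$. Apply Lyapunov's theorem if $\sigma>0$, and Chebyshev's inequality if $\sigma=0$. ∎

## 4 Power of tests for independence

### 4.1 Theory

We need the permutation distribution of a linear statistic. The following lemma is proved in Appendix C, with the exchangeable-pair idea of Stein (1986).

**Lemma 4.** *Let $q$ be a density in $H_0$ that is positive on $D$. Let $I_k\subset D$ be finitely many axis-parallel rectangles with $q$-probabilities $\pi_k>0$, each point lying in a bounded number of them. Let $\psi=\sum_k\psi_k$, where $|\psi_k|\le b_k\mathbf 1_{I_k}$, $\int\psi_kq\,dx=0$ for all $t$, and $\int\psi_kq\,dt=0$ for all $x$. Suppose that*
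$$\sum_kb_k^2\to0,\qquad m\sum_k\pi_kb_k^2=O(1),\qquad m\,\mathbb E_q\psi^2\to v^2>0 .$$
*Then the conditional law of $S=\sum_j\psi(Z_j)$ given $\mathcal M$ converges weakly to $\mathcal N(0,v^2)$, in $Q$-probability.*

**Theorem 1.** *Under (A1)-(A4),*
$$\beta^*=\Phi\big(\sqrt{m\Delta}-z_\eta\big)+o(1),$$
*and the exact test $\varphi_f$ has power $\beta^*+o(1)$.*

**Proof.** We may assume $m\Delta\to c^2\in[0,\infty]$, and we pass to further subsequences without comment. By Lemma 1, $\eta\le\mathbb E_P\varphi_f\le\beta^*$. Fix $\epsilon$ and take $R$ and $\Psi$ from Lemma 2. The density $q\propto pe^{-R}\propto e^{a(x)}e^{b(t)}\mathbf 1_D$ belongs to $H_0$.

*Upper bound for $c<\infty$.* Lemma 3 applies with $\sigma^2\le(1+\epsilon)c^2$. For every test of level $\eta$ and every $\lambda>0$,
$$\mathbb E_P\varphi=\lambda\mathbb E_Q\varphi+\mathbb E_P\{\varphi(1-\lambda e^{-\Lambda})\}\le\lambda\eta+\mathbb E_P(1-\lambda e^{-\Lambda})^+ .$$
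With $\lambda=\exp(\sigma z_\eta-\sigma^2/2)$, the right side tends to $\Phi(\sigma-z_\eta)$. Letting $\epsilon\to0$ gives $\limsup\beta^*\le\Phi(c-z_\eta)$. This also settles the case $c=0$.

*Attainment for $0<c<\infty$.* Take a smooth partition of unity $(\phi_k)$, made of translates of one function on a grid of mesh $\delta s/8$ and supported on squares $I_k$ of side $\delta s/4$. Keep the squares that meet the support of $\Psi$. They lie in $D$, and a strip of height $s$ meets $O(1)$ of them.

On each square, $r$, $\omega$ and $w$ vary by bounded factors, and $r\ge\delta s/2$. Hence $|R|=O(s)$ and $q/p\to1$ uniformly on the squares. Put
$$\psi_k=\frac{\partial_x\partial_t(\phi_k\Psi)}q,\qquad\psi=\sum_k\psi_k=\frac{\partial_x\partial_t\Psi}q .$$
The two integral conditions of Lemma 4 hold because $\phi_k\Psi$ has compact support. Let $r_k$ be the value of $r$ at the centre of $I_k$. By Lemma 2(2) we can take $b_k=C\omega(r_k)$, and $\pi_k\asymp s\,w(r_k)$. Therefore
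$$\sum_kb_k^2\le\frac Cs\int_0^1\omega^2dr=O(s^2),\qquad\sum_k\pi_kb_k^2\le C\int_0^1\omega^2w\,dr=O(\Delta).$$
By Lemma 2(3), $m\mathbb E_q\psi^2\to v^2\le(1+\epsilon)c^2$.

Integration by parts gives $\int R\,\partial_x\partial_t\Psi=\int\gamma\Psi$. With the Cauchy-Schwarz inequality, this shows that $\int\gamma\Psi=O(\Delta)$ and $v>0$. Since also $\int\partial_x\partial_t\Psi=0$ and $\sup|\psi|=O(s)$,
$$\mathbb E_p\psi=\mathbb E_p(e^{-R})\int e^R\,\partial_x\partial_t\Psi=\{1+o(1)\}\Big\{\int\gamma\Psi+O(s\Delta)\Big\}.$$
Thus $m\mathbb E_p\psi\to c'\ge(1-\epsilon)c^2$ and $m\operatorname{Var}_p\psi\to v^2$. The summands are uniformly small, so $S$ converges under $P$ to $\mathcal N(c',v^2)$.

By Lemma 4, the permutation critical value of $S$ tends to $vz_\eta$ in $Q$-probability. It does so in $P$-probability too, because $P(E)\le P(\Lambda>\lambda)+e^\lambda Q(E)$ for every event $E$, and $\Lambda$ is tight under $P$. The permutation test for $S$ thus has limiting power
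$$\Phi(c'/v-z_\eta)\ge\Phi\Big(\frac{(1-\epsilon)c}{\sqrt{1+\epsilon}}-z_\eta\Big).$$
By Lemma 1, $\varphi_f$ is at least as powerful. Let $\epsilon\to0$.

*The case $c=\infty$.* Fix $c_0>0$ and apply the optimal permutation test to the first $\lceil c_0^2/\Delta\rceil$ observations only. Under $H_0$ it has conditional size $\eta$ given their sorted coordinates and all other observations, hence also given $\mathcal M$. Its power tends to $\Phi(c_0-z_\eta)$, and $\varphi_f$ is at least as powerful. Let $c_0\to\infty$. ∎

The test $\varphi_f$ uses the parameter of the alternative. Where the oldest cohort dominates, this can be avoided.

**Theorem 2.** *Assume (A1)-(A4) with (GB), $\rho_0\le1$ and $m\Delta=O(1)$. Then the permutation test $\varphi_0$ with the parameter-free statistic $\sum_jX_j\log(1-T_j)$ has power $\beta^*+o(1)$.*

**Proof.** Apply the construction (9) of Appendix B to $\log J$ in place of $\log f$, and call the remainder $R_1$. We have $|\partial_x\partial_t\log J|=\rho\vartheta^2/(rJ^2)$ and $J\ge\vartheta\max\{\varepsilon,\log(1/r)\}$. Hence $|R_1|\le C\omega$. For fixed $r_0<1/4$ and $r\le r_0$, we even have $|R_1|\le C\omega/\log^2(r_0+s)$.

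The region $r>r_0$ contributes $O(\vartheta^2s^4)$ to $\mathbb E_pR_1^2$. This is $o(\Delta)$, because $V/\vartheta^2\to\infty$ by (4) when $\rho_0\le1$. Letting $r_0\to0$ gives $\mathbb E_pR_1^2=o(\Delta)$.

Let $P_1$ be the joint law for the density $p_1\propto pe^{-R_1}$. Lemma 3 with $\sigma=0$ shows that the total variation distance between $P$ and $P_1$ tends to zero. By (1), $\log p_1$ equals $\rho x\log(1-t)$ plus an additive function. Lemma 1 therefore yields
$$\mathbb E_P\varphi_0=\mathbb E_{P_1}\varphi_0+o(1)\ge\mathbb E_{P_1}\varphi_f+o(1)=\mathbb E_P\varphi_f+o(1).\qquad∎$$

### 4.2 Consequences for the Gumbel-Barnett copula

**Corollary 1.** *Assume (A1)-(A4) with (GB) and fixed $\theta$, and let $L=\log(1/s)$.*

1. *For fixed $\vartheta>0$, the order of $\Delta$ is $s^{3+\rho}L$ if $\rho<1$, $s^4L^2$ if $\rho=1$, and $s^4$ if $\rho>1$.*
2. *Let $\vartheta>0$ be fixed and $m\sim s^{-\nu}$ with $3<\nu<4$. Then $\beta^*\to1$ if $\rho\le\nu-3$, and $\beta^*\to\eta$ if $\rho>\nu-3$.*
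3. *If $ms^3/L^2\to0$, then $\sup_\vartheta\beta^*\to\eta$. If $ms^3/L^2\to\infty$, then $\beta^*\to1$ at $\vartheta=1/L$.*
4. *If $\vartheta L\to0$, then $\Delta\sim\kappa(0)\,\vartheta^2\theta^3s^3/(e^\theta-1)$.*

**Proof.** By (4),
$$V\asymp\vartheta^2\int_s^1r^{\rho-2}\{1+\vartheta\log(1/r)\}\,dr .$$
This gives part 1, and part 2 follows from Theorem 1.

For part 3, note that $\vartheta^2r^\rho\{1+\vartheta\log(1/r)\}\le C\min\{1,\log^{-2}r\}$ uniformly in $\vartheta$. Hence $V\le C/(sL^2)$, and this order is attained at $\vartheta=1/L$. Apply Theorem 1 along subsequences.

Part 4 follows from (11) in Appendix B.2, since $f(1-s,1-s)\to\theta e^{-\theta}$ and $\mu\to1-e^{-\theta}$. ∎

By part 3, the first alternatives to become detectable as $m$ grows include ones whose copula parameter tends to zero.

None of this occurs under the parametric hypothesis of TW. There, $T_j$ has a density proportional to $e^{-\theta t}$ for every $s$. Under a fixed Gumbel-Barnett alternative, its density tends in $L^1$ to $f(t,t)/\mu$, which vanishes as $t\to1$. This limit has positive Kolmogorov distance from the compact family of null laws. A test based on the $T_j$ alone is therefore consistent whenever $m\to\infty$. Such a test never looks at the lifetimes and only checks the assumed margins.

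The usual margin-free test does not reach the envelope. It is based on the conditional Kendall's tau (Efron and Petrosian, 1999; Martin and Betensky, 2005), whose numerator is the U-statistic $\hat\tau$ with kernel
$$k_\tau(z,z')=\operatorname{sgn}\{(x-x')(t-t')\}\,\mathbf 1\{(x,t')\in D,\ (x',t)\in D\}.$$

**Theorem 3.** *Assume (A1)-(A4) with (GB) and fixed $\boldsymbol\theta$. If $ms\to\infty$ and $ms^4\to0$, then $\hat\tau/(\operatorname{Var}_P\hat\tau)^{1/2}$ converges under $P$ to $\mathcal N(0,1)$.*

The proof is in Appendix D. The test that compares $\hat\tau$, divided by any ratio-consistent standard error, with a normal quantile thus has limiting power $\eta$. This holds in the whole range of Corollary 1(2), including the part where $\varphi_f$ has limiting power one.

## 5 Behaviour in finite samples

### 5.1 A bound for every $m$ and $s$

We return to the original time unit. Let
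$$D^+=\{(x,t):0\le x\le G+s,\ -s/2\le t\le G+s/2,\ 0\le x-t\le s\}.$$

**Theorem 4.** *Suppose that $f$ extends from $D$ to a positive $C^2$ function on $D^+$ with $0\le\gamma\le\Gamma$. Put $d=\cosh^{2m}(\Gamma s^2/16)-1$. There is a law $Q$ in $H_0$ such that $|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le\sqrt d/2$ for every test $\varphi$. Moreover,*
$$\beta^*\le\eta+\sqrt{\eta(1-\eta)d}.$$

**Proof.** Define $a$ and $b$ by $a(0)=0$ and
$$a'(x)=(\partial_x\log f)(x,x-s/2),\qquad b(t)=\log f(t+s/2,t)-a(t+s/2).\tag{5}$$
Let $q\propto e^{a(x)+b(t)}\mathbf 1_D$. On $D$,
$$R=\log f-a-b=\int_{t+s/2}^x\int_{x'-s/2}^t\gamma(x',t')\,dt'\,dx'\in[-\Gamma s^2/8,\,0].$$
The Kantorovich inequality gives
$$\int p^2/q=\mathbb E_pe^R\;\mathbb E_pe^{-R}\le\cosh^2(\Gamma s^2/16).$$
Hence $\operatorname{Var}_Q(dP/dQ)\le d$, and so $|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le(d\operatorname{Var}_Q\varphi)^{1/2}$. Finally, $\operatorname{Var}_Q\varphi\le1/4$ for every test, and $\operatorname{Var}_Q\varphi\le\eta(1-\eta)$ for a test of level $\eta$. ∎

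### 5.2 Empirical example

The enterprise data of TW have $m=55{,}279$, $G=24$ and $s=3$. In the FGM model,
$$f=\frac\theta Ge^{-\theta x}J_F,\qquad J_F=1+\vartheta(2e^{-\theta x}-1)\Big(1-\frac{2t}G\Big),\qquad\gamma=\frac{4\vartheta\theta e^{-\theta x}}{GJ_F^2}.$$
TW estimate $\theta=0.0817$ and $\vartheta=0.10$, which corresponds to a loss of about 19 days of life expectancy per year of foundation. We take this fitted model as the alternative.

On $D^+$, we have $J_F<1$ only if $x>\log2/\theta>8.48$ and $t<12$. Then $t>5.48$ and $x<15$, so that $J_F\ge1-0.1\cdot0.413\cdot0.544>0.9775$. Hence we may take $\Gamma=0.00143$, and
$$d\le\exp\{m(\Gamma s^2/16)^2\}-1<0.0365 .$$

By Theorem 4, **no 5% test that is valid for all independent margins has power above 9.2% against the fitted model**. A power of 80% would need more than 3.9 million closures. The leading term of Theorem 1, which is only an approximation at $s/G=1/8$, is more pessimistic still. Numerical integration gives $\Delta\approx7\cdot10^{-8}$ and a power of about 5.7%.

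The independent model (5) is smooth and unremarkable. Its rate of foundations changes by less than 0.9% per year, since $|b'|\le2\vartheta/(0.9775\,G)$. On the observable ages, the logarithmic slope $a'$ of its lifetime density stays within 24% of $-\theta$. Yet the rejection probability of any test, including the parametric one, differs by less than $0.1$ between this model and the fitted one.

## 6 Discussion

For short observation periods, the power of the parametric test cannot be retained once both margins are free. Theorem 1 states exactly how much remains. The example does not show that enterprise life expectancy is constant. It shows that a decline of the reported form and size can be established from these data only through assumptions on the margins.

The results have limits. For $\rho_0<1$, the constant $\kappa(\rho_0)$ is characterized by (3) but not evaluated. The reversal in Corollary 1(2) is asymptotic, and we do not claim that it is visible at $s/G=1/8$. Theorem 2 is restricted to bounded $m\Delta$. We have not treated hypotheses in which exactly one margin is parametric, as would be natural when a register of foundations is available. Finally, permutation tests must in practice be computed by sampling arrangements, for which see Diaconis et al. (2001) and Tenzer et al. (2019).

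## Appendix A Estimates for Section 3.1

Under (GB) and for $0\le x\le2$, we have $J\asymp1+\vartheta\log(1/r)$, $|\partial_xJ|\le CJ$ and $|\partial_tJ|\le CJ/r$. Hence
$$-C\{1+\log(1/r)\}\le\partial_x\log f\le C,\qquad|\partial_t\log f|\le C/r .$$
These two bounds are trivial under (S). In both models it follows that $f(t,t)\asymp w(r)$, that $f\le Cw(r)$ on $D$, and that $f(x,t)/f(t,t)\to1$ uniformly on $D\cap\{r\ge s^2\}$. Thus $\mu\asymp1$ and $\alpha\sim s\mu$, which gives the bounds on $p$. Also,
$$|\gamma|+|\partial_x\gamma|+r|\partial_t\gamma|\le C\bar\gamma(r).\tag{6}$$

The first claim in (4) follows from (1) under (GB), and by compactness under (S). In particular $V\ge\vartheta^2/C$. For $r\ge s$ we have $\omega\asymp s^2\bar\gamma$ and $\omega\le Cs$. This proves the other two claims, except for the region $r<s$ under (GB).

Under (GB), since $\vartheta/(1+\vartheta L)\le1/L$,
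$$\frac{w(su)}{w(s)}\to u^{\rho_0}\ \text{ locally uniformly in }u>0,\qquad\frac{w(su)}{w(s)}\le u^\rho\{1+\log^+(1/u)\}.\tag{7}$$
Substitute $r=su$ and use $e^{C\omega}\le(1+1/u)^{1/2}$ for small $s$. The region $r<s$ then contributes $O\{\vartheta^2s^3w(s)\}$ to the second integral in (4), and $O\{\vartheta^2s^4w(s)\}$ to the third. This suffices, because
$$s^4V\asymp\vartheta^2s^3w(s)\int_1^{1/s}\frac{w(su)}{w(s)}\,\frac{du}{u^2}$$
and the last integral is bounded away from zero.

If $\rho_0\ge1$, that integral tends to infinity by Fatou's lemma. In the interior case, both ends of the band are therefore negligible. That is, for every fixed $N$,
$$\int_0^{Ns}\omega^2w\,dr+\int_{1-Ns}^1\omega^2w\,dr=o(\Delta).\tag{8}$$

## Appendix B Proof of Lemma 2

Let $t^*(x)$ be the point of $[0,1-s/2]$ nearest to $x-s/2$. Put
$$a(x)=\int_0^x(\partial_x\log f)(x',t^*(x'))\,dx',\qquad b(t)=\frac1s\int_t^{t+s}\{\log f(x,t)-a(x)\}\,dx .$$
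For each $s$, the function $a$ is bounded, and $e^b$ is at most a multiple of $w$. So $e^a$ and $e^b$ are integrable. The remainder $\bar R=\log f-a-b$ is determined by
$$\partial_x\bar R(x,t)=\int_{t^*(x)}^t\gamma(x,t')\,dt',\qquad\int_t^{t+s}\bar R(x,t)\,dx=0.\tag{9}$$
On $D$ we have $|t-t^*|\le s/2$ and $1-t^*\ge s/2$. Therefore $|\log\{(1-t^*)/r\}|\le\log(1+s/r)$, and (6) gives $|\bar R|\le C\omega(r)$.

### B.1 Interior case

Take $R=\bar R$. Let $\Pi(y)=y^2-y+1/6$, so that $\int_0^1\Pi=0$ and $\int_0^1\Pi^2=1/180$. For $N\ge2$ and $Ns\le t\le1-Ns$, we have $t^*(x)=x-s/2$. Then (6) and (9) give
$$R=-\tfrac12s^2\gamma(t,t)\,\Pi(y)+O(s^2\bar\gamma/N).\tag{10}$$
By (4) and (8), $\mathbb E_pR^2=\{1+O(1/N)+o(1)\}s^4V/720$. As $N$ is arbitrary, part 1 follows.

The function $\chi_0(y)=y^2(1-y)^2$ belongs to the Sobolev space $H_0^2(0,1)$, with $\int\chi_0=1/30$ and $\int(\chi_0'')^2=4/5$. Choose $\chi\in C_c^\infty(0,1)$ close to it in that space. Let $\zeta$ be smooth with values in $[0,1]$, equal to zero outside $[Ns,1-Ns]$ and to one on $[2Ns,1-2Ns]$, with $|\zeta'|\le C/(Ns)$. Put
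$$\Psi(x,t)=\frac{s^3}{24\mu}\,\chi(y)F(t),\qquad F(t)=\zeta(t)\gamma(t,t)f(t,t).$$
By Appendix A, $|F|\le C\bar\gamma w$ and $|F'|\le C\bar\gamma w/(Ns)$. This gives part 2, and also
$$\partial_x\partial_t\Psi=-\frac s{24\mu}\{\chi''(y)F(t)+O(\bar\gamma w/N)\}.$$
Using (8) again,
$$\int\gamma\Psi=s^4V\Big\{\frac1{24}\int\chi+o(1)\Big\},\qquad\int\frac{(\partial_x\partial_t\Psi)^2}p=s^4V\Big\{\frac1{576}\int(\chi'')^2+O(1/N)+o(1)\Big\}.$$
For $\chi_0$, both leading constants equal $1/720$. Choosing first $\chi$ and then $N$ gives part 3.

### B.2 Edge case

**Rescaling.** Put $\xi=(x-1)/s$ and $u=r/s$. Then $D$ becomes $\Sigma\cap\{u<1/s\}$, up to a null set. Write $f_s=f(1-s,1-s)$. By (1) and $\vartheta/J\le1/\log(1/r)$, locally uniformly on $\Sigma$,
$$f/f_s\to u^{\rho_0},\qquad -su\,\gamma/\rho\to1 .$$
By (7), $f/f_s\le C\max(1,u^{\rho_1})\{1+\log^+(1/u)\}$ for some $\rho_1<1$ and all small $s$. Dominated convergence in (2) gives $V\sim\rho^2f_s/\{s\mu(1-\rho_0)\}$. With $\kappa_0$ denoting the infimum in (3), this means
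$$\Delta\sim\kappa_0\,\rho^2s^3f_s/\mu .\tag{11}$$

By (9), $\bar R/(\rho s)$ converges pointwise to the function $R_0$ that has mean zero in $\xi$ for each $u$ and satisfies
$$\partial_\xi R_0=\log u-\log\max(\tfrac12-\xi,\tfrac12).$$
Thus $R_0-\xi\log u$ is additive, and $|R_0|\le\log(1+1/u)$. Since $\rho_0<1$, the function $R_0$ lies in $\mathcal H=L^2(\Sigma,u^{\rho_0}d\xi\,du)$.

**Duality.** Let $\mathcal A$ be the space of additive functions in $\mathcal H$, and let
$$\mathcal T=\{u^{-\rho_0}\partial_\xi\partial_u\Psi_0:\Psi_0\in C_c^\infty(\Sigma)\}.$$
We claim that $\mathcal A=\mathcal T^\perp$. A function $\phi\in\mathcal H$ is orthogonal to $\mathcal T$ exactly if $\partial_u\partial_\xi\phi=0$ as a distribution. This holds for $\phi\in\mathcal A$, whose two components are locally integrable by Fubini's theorem.

Conversely, suppose $\partial_u\partial_\xi\phi=0$. All horizontal and vertical sections of $\Sigma$ are intervals. Hence first $\partial_\xi\phi=A'(\xi)$, and then $\phi-A=B(u)$, for distributions $A$ and $B$. Testing against product functions shows that both are locally integrable functions. This proves the claim.

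Consequently $\kappa_0=\|R_*\|^2<\infty$, where $R_*$ is the projection of $R_0$ on the closure of $\mathcal T$. Moreover $\kappa_0>0$, because $\partial_\xi\partial_uR_0=1/u\ne0$.

**Parts 2 and 3.** Choose $\Psi_0$ such that $u^{-\rho_0}\partial_\xi\partial_u\Psi_0$ is close to $R_*$ in $\mathcal H$. Then both
$$\int\frac{\Psi_0}u=\int R_0\,\partial_\xi\partial_u\Psi_0\qquad\text{and}\qquad\int(\partial_\xi\partial_u\Psi_0)^2u^{-\rho_0}$$
are close to $\kappa_0$. Put $\Psi=-\rho s^2f_s\mu^{-1}\Psi_0(\xi,u)$. Part 2 holds since $\Psi_0$ has compact support. The two integrals in part 3, divided by $\rho^2s^3f_s/\mu$, converge to the two integrals just displayed. Now use (11).

**Part 1.** We first show that sums $A(\xi)+B(u)$ of bounded functions with bounded supports are dense in $\mathcal A$. Clipping both $A$ and $B$ to $[-N,N]$ does not increase $|A+B|$. By dominated convergence we may therefore assume that $A$ and $B$ are bounded. Let $\zeta_N(u)=\min\{1,(2-u/N)^+\}$. Then
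$$A(\xi)\zeta_N(-\xi)+B(u)\zeta_N(u)=(A+B)\zeta_N(u)+A(\xi)\{\zeta_N(-\xi)-\zeta_N(u)\}.$$
The first term on the right tends to $A+B$ in $\mathcal H$. Since $|\xi+u|\le1$, the second is $O(1/N)$ and vanishes for $u>2N+1$. Its squared norm is $O(N^{\rho_0-1})\to0$, which proves density.

Choose such $A,B$ with $\|R_0-A-B\|^2<(1+\epsilon/2)\kappa_0$, and put $R=\bar R-\rho s\{A(\xi)+B(u)\}$. Then $|R|\le C\omega$, and the integrability of $e^a$ and $e^b$ is preserved. By dominated convergence,
$$\mathbb E_pR^2=\frac{\rho^2s^3f_s}\mu\big\{\|R_0-A-B\|^2+o(1)\big\},$$
and (11) completes the proof. ∎

## Appendix C Proof of Lemma 4

All expectations are under $Q$. Let $b=\max_kb_k$, so that $b\to0$. For points $z=(x,t)$ and $z'=(x',t')$ in a common rectangle, put
$$\square\phi(z,z')=\phi(x,t)+\phi(x',t')-\phi(x,t')-\phi(x',t).$$
Define the symmetric kernels
$$K=\sum_k\pi_k^{-1}\mathbf 1_{I_k\times I_k}\,\square\psi_k,\qquad H=K\,\square\psi,$$
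both being zero outside $\bigcup_kI_k\times I_k$. Exchanging $t$ and $t'$ preserves $q\otimes q$ on that union and changes the sign of $K$.

Given $Z\in I_k$, the two coordinates of $Z$ are independent. The integral conditions on $\psi_k$ therefore give $\mathbb E\psi=0$ and $\mathbb E(K\mid Z_1)=\psi(Z_1)$. By the exchange,
$$\mathbb EH=4\,\mathbb E\{K\psi(Z_1)\}=4\,\mathbb E\psi^2 .$$
Bounded overlap gives
$$\mathbb EK^2\le C\sum_kb_k^2\to0,\qquad\mathbb E(|H|\mid Z_1)\le Cb^2,\qquad\mathbb EH^2\le Cb^2\,\mathbb EK^2 .$$
Given $Z_1,Z_2\in I_k$, each of the four points in $\square\psi$ has the law $q(\cdot\mid I_k)$. Hence
$$\mathbb E|H|\le16\sum_kb_k\,\mathbb E(|\psi|\mathbf 1_{I_k})\le C\sum_k\pi_kb_k^2=O(1/m).$$

Write $K_{jl}=K(Z_j,Z_l)$, and likewise $H_{jl}$. Put
$$U=\frac1{m-1}\sum_{j<l}K_{jl},\qquad\hat v^2=\frac1{2(m-1)}\sum_{j<l}H_{jl}.$$
The terms $K_{jl}-\psi(Z_j)-\psi(Z_l)$ are centred and uncorrelated, so $\mathbb E(U-S)^2\le\mathbb EK^2\to0$. Next, $\mathbb E\hat v^2=m\mathbb E\psi^2\to v^2$, and the variance formula for U-statistics gives
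$$\operatorname{Var}\hat v^2\le C\big[m\,\mathbb E\{\mathbb E(H\mid Z_1)^2\}+\mathbb EH^2\big]\le Cb^2\big(m\,\mathbb E|H|+\mathbb EK^2\big)\to0 .$$

Let $W$ be complex and $\mathcal M$-measurable with $|W|\le1$. Where $K_{jl}\neq0$, exchanging $T_j$ and $T_l$ leaves $W$ unchanged and turns $S$ into $S-\square\psi(Z_j,Z_l)$. Thus
$$\mathbb E(WK_{jl}e^{i\lambda S})=\tfrac12\mathbb E\big\{WK_{jl}e^{i\lambda S}(1-e^{-i\lambda\square\psi})\big\}=\tfrac{i\lambda}2\mathbb E(WH_{jl}e^{i\lambda S})+O(\lambda^2b\,\mathbb E|H|).$$
Summing over the pairs gives
$$\mathbb E(WUe^{i\lambda S})=i\lambda\,\mathbb E(W\hat v^2e^{i\lambda S})+O(\lambda^2b).$$
Hence $\phi(\lambda)=\mathbb E(We^{i\lambda S})$ satisfies $\phi'(\lambda)=-\lambda v^2\phi(\lambda)+o(1)$, uniformly in $W$ and in bounded $\lambda$. Solving this equation and taking the supremum over $W$ yields
$$\mathbb E\big|\mathbb E(e^{i\lambda S}\mid\mathcal M)-e^{-\lambda^2v^2/2}\big|\to0\qquad\text{for every }\lambda .$$
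This convergence of the conditional characteristic functions implies the claim. ∎

## Appendix D Proof of Theorem 3

For fixed $\vartheta>0$, the function $w$ is bounded and $\int_0^1w(r)r^{-1}dr<\infty$. In particular $p\le C/s$. The kernel vanishes unless $|x-x'|\le s$ and $|t-t'|\le s$. Hence $\mathbb E_P(|k_\tau|\mid Z_1)\le Cs$ and $\mathbb E_Pk_\tau^2\le Cs$.

Exchanging $t$ and $t'$ changes the sign of $k_\tau$ and multiplies $p(z)p(z')$ by $\exp(-\square\log f)$. By (6), $|\square\log f|\le Cs^2/\min(r,r')$. Therefore
$$|\mathbb E_Pk_\tau|\le\tfrac12\mathbb E_P|k_\tau\,\square\log f|\le Cs^2\iint_{|r-r'|\le s}\frac{w(r)w(r')}{\min(r,r')}\,dr\,dr'=O(s^3).$$

Let $z=(t+sy,t)$ with $s<t<1-s$. The points $z'\in D$ with $k_\tau=1$ form two rectangles of total area $2y(1-y)s^2$. Those with $k_\tau=-1$ form two triangles of total area $\{y^2+(1-y)^2\}s^2/2$. The difference of the areas is $-3\Pi(y)s^2$. For fixed $t$ and $y$ it follows that
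$$s^{-1}\mathbb E_P(k_\tau\mid Z_1=z)\to-3\,\Pi(y)f(t,t)/\mu .$$
By bounded convergence, $\operatorname{Var}_P\mathbb E_P(k_\tau\mid Z_1)\asymp s^2$.

The linear part of Hoeffding's decomposition of $\hat\tau$ thus has variance of order $s^2/m$. It is asymptotically normal, because the conditional expectations are uniformly $O(s)$. The degenerate part has variance $O(s/m^2)$, which is negligible as $ms\to\infty$. Finally, the ratio of mean to standard deviation is $O(s^2\sqrt m)\to0$. ∎
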